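# Joint Variable Selection and Efficient Estimation in Linear Mixed-Effects Models with Unknown Random-Effect and Error Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle property for joint selection of fixed and random effects was first established for normal data and a fixed list of candidates. We allow unknown random-effect and error distributions with four moments, and $\exp\{o(m)\}$ candidates for $m$ subjects. Cluster sizes and the number of active effects are bounded, and the covariates satisfy moment, rank and restricted eigenvalue conditions. Two linear programs recover the model. A correction based on characteristic functions then gives asymptotically normal estimates of the fixed effects and variance components. Their covariance is the inverse Fisher information for nondegenerate normal data. It never exceeds that of the normal-theory oracle, and it can be smaller by any factor. If the characteristic function of the errors has no zeros, or under exponential tails and a leverage condition, the estimator is locally asymptotically minimax, even among estimators that know the model. For independent candidate covariates of known law and independent weak random effects, we also find the locally minimax signal threshold for exact selection, including its constant, and attain it without knowing either distribution.

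**Keywords:** Characteristic function; Linear mixed model; Local asymptotic minimax; Oracle property; Variable selection.

## 1 Introduction

Linear mixed-effects (LME) models (Laird and Ware, 1982) account for dependence within clusters through subject-specific coefficients. These coefficients and the errors are usually taken to be normal, often for convenience.

To see what this can cost, consider a study whose subjects belong to two unrecorded subpopulations. The random intercept is then bimodal. A normal analysis treats the gap between the modes as noise, although the responses may reveal almost exactly which mode each subject belongs to. Section 5 shows that the loss of efficiency can be arbitrarily large, even when the correct variables are known.

Subject $i=1,\dots,m$ has an $n_i\times1$ response $y_i$ and a design $W_i=(n_i,X_i,Z_i)$, where $X_i$ is $n_i\times p$ and $Z_i$ is $n_i\times q$. The model is

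$$y_i=X_i\beta+Z_ib_i+\varepsilon_i. \tag{1.1}$$

The random effects have mean zero and covariance $\Psi$. The entries of $\varepsilon_i$ are independent with a common law $F$ of mean zero and variance $\sigma^2$. Put $S=\{j:\beta_j\ne0\}$, $T=\{j:\Psi_{jj}>0\}$ and $d=|T|$, and let $G$ be the law of $b_{iT}$. We wish to find $S$ and $T$ and to estimate $\theta=(\beta_S,\operatorname{vech}\Psi_{TT},\sigma^2)$ when $G$ and $F$ are unknown.

Bondell, Krishna and Ghosh (2010) selected both sets with an adaptive lasso penalty and a modified Cholesky factorization. For normal data and fixed $p,q$, their main result gives a local maximizer that finds the model and has the inverse Fisher information as its limiting covariance. They left open how to accommodate non-normal random effects. Later likelihood methods include Ibrahim et al. (2011) and, in growing dimension, Fan and Li (2012) and Li et al. (2018).

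Moment methods dispense with normality (Ahn, Zhang and Lu, 2012; Peng and Lu, 2012; Wu et al., 2017). Hermann and Holzmann (2021) select random coefficients under four moments when $q^4/m\to0$. Chen, Wang and Yu (2026) give finite-sample guarantees under sub-Weibull tails and irrepresentability. These two papers let the active set grow, which we do not. All the methods above rest on the normal likelihood or on the first two conditional moments.

Efficiency has been studied within narrower frameworks. Wu, Stute and Zhu (2012) compare estimating equations for moments in a mixed model. Chae, Kim and Kleijn (2016) obtain efficient inference for fixed effects under symmetry. Botosaru and Powell (2026), following Chamberlain (1987), obtain efficiency within a conditional moment model for random coefficients, and expressly do not claim it under all restrictions of the structural model. We know of no published efficient estimator of $\theta$ with random slopes and both distributions nonparametric and possibly asymmetric.

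The difficulty is that the efficient score involves an ill-posed deconvolution with two unknown factors. We avoid computing it. We construct statistics that estimate zero and regress their noise out of a moment estimator. We then show that the remaining noise determines least favorable submodels arbitrarily near the truth. A separate scan uses the shape of the distributions to select effects at the smallest possible signal strength.

Section 2 gives the identities that we use, and Section 3 defines the procedure. Section 4 states the results. Section 5 gives examples and Section 6 a discussion. Conditions and proofs are in the Appendix.

## 2 The Linear Mixed-Effects Model with Unknown Distributions

Drop the subject index and write $r=y-X\beta$ and $\vartheta=(\operatorname{vech}\Psi,\sigma^2)$. Let $\Sigma=Z\Psi Z'+\sigma^2I$, and define $L=L(W)$ by $L\vartheta=\operatorname{vec}\Sigma$. Then

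$$u_1=C_1\beta,\qquad u_2-C_3(\beta\otimes\beta)=C_2\vartheta, \tag{2.1}$$

where $u_1=EX'y$, $u_2=EL'\operatorname{vec}(yy')$, $C_1=EX'X$, $C_2=EL'L$ and $C_3=EL'(X\otimes X)$.

### 2.1 The Characteristic Function

Whenever we discuss estimation after selection, all of these symbols refer to the active columns only. With $\varphi_G,\varphi_F$ the characteristic functions,

$$\varphi_W(t):=E(e^{\mathrm it'r}\mid W)=\varphi_G(Z't)\prod_j\varphi_F(t_j). \tag{2.2}$$

A *box* is a set of designs with a common $n$ whose entries lie in given closed intervals with rational endpoints. A *cell* $\mathcal E$ is a box, together with a row $l$, on which $Z$ has rank $d$ and row $l$ has leverage below one. On a cell put

$$Q=Z(Z'Z)^{-1},\qquad v=\frac{(I-QZ')e_l}{e_l'(I-QZ')e_l}.$$

Thus $Z'Q=I$, $Z'v=0$ and $v_l=1$. If $d=0$, take $v=e_l$ and $\varphi_G=1$. Define

$$M(\tau)=E(1_{\mathcal E}e^{\mathrm i\tau v'r}),\qquad N(\tau)=E(1_{\mathcal E}\,\mathrm ir_le^{\mathrm i\tau v'r}).$$

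Since $v'r=v'\varepsilon$ and $Eb=0$, these equal $\varphi_F(\tau)$ and $\varphi_F'(\tau)$ times the common factor $E\{1_{\mathcal E}\prod_{j\ne l}\varphi_F(\tau v_j)\}$. Hence $|\varphi_F|\ge|M|$ and, as long as the denominators do not vanish,

$$\varphi_F(\tau)=\exp\int_0^\tau\frac NM,\qquad \varphi_G(\omega)=\frac{E(1_{\mathcal E}g_\omega)}{M(0)},\qquad g_\omega=\frac{e^{\mathrm i\omega'Q'r}}{\prod_j\varphi_F\{(Q\omega)_j\}}. \tag{2.3}$$

The first formula is a version of the identity of Kotlarski (1967). Arellano and Bonhomme (2012) use related identities in panels.

Let $c_{\mathcal E}\ge1$ be the supremum over the cell of $|v|_\infty$ and of the absolute row sums of $Q$. A *window* is a pair $(\mathcal E,R)$ with $R>0$ rational. It is *admissible* if

$$\mu=\min_{|\tau|\le c_{\mathcal E}R}|M(\tau)|>0.$$

In that case (2.3) holds for $|\tau|\le c_{\mathcal E}R$ and $|\omega|_\infty\le R$.

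## 3 Penalized Selection and Efficient Estimation

### 3.1 The Selection Step and Its Tuning

Let $\delta=\{\log(mpq)/m\}^{1/2}$, and choose $\lambda\to\infty$ with $\lambda^3\delta\to0$. Estimate each entry of the five moment arrays in (2.1) by the median of its means over $J=\lceil40\log(mpq)\rceil$ disjoint groups of $\lfloor m/J\rfloor$ subjects (Nemirovsky and Yudin, 1983). Solve two linear programs of the type introduced by Candès and Tao (2007):

$$\begin{aligned}
\bar\beta&\in\arg\min\{|\beta|_1:\ |\hat u_1-\hat C_1\beta|_\infty\le\lambda\delta\},\\
\bar\vartheta&\in\arg\min\{|\operatorname{vech}\Psi|_1:\ |\hat u_2-\hat C_3(\bar\beta\otimes\bar\beta)-\hat C_2\vartheta|_\infty\le\lambda^2\delta\}.
\end{aligned} \tag{3.1}$$

Select $\hat S=\{j:|\bar\beta_j|>\lambda^3\delta\}$ and $\hat T=\{j:\bar\Psi_{jj}>\lambda^3\delta\}$.

### 3.2 The Efficient Correction

Keep the selected columns, and let $\mathbb P$ denote the average over subjects. Let $\tilde\beta$ be the least squares estimator, and put $\tilde r=y-X\tilde\beta$ and $\tilde\vartheta=(\mathbb PL'L)^{-1}\mathbb PL'\operatorname{vec}(\tilde r\tilde r')$. The estimator $\tilde\theta=(\tilde\beta,\tilde\vartheta)$ has influence function $\psi_0=(\psi_\beta,\psi_\vartheta)$, where

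$$\psi_\beta=C_1^{-1}X'r,\qquad \psi_\vartheta=C_2^{-1}L'\{\operatorname{vec}(rr')-L\vartheta\}.$$

For each window, replacing $E$ by $\mathbb P$ and $r$ by $\tilde r$ in Section 2.1 gives, in turn, $\tilde M,\tilde N,\tilde\mu,\tilde\varphi_F,\tilde\varphi_G$. The *controls* $U_\alpha$ are of two kinds. The first kind is $\mathbb P(1_{\mathcal B}\tilde r_j)$, for a box $\mathcal B$ and a row $j$. For these we set $\mu=\tilde\mu=1$. The second kind consists of the real and imaginary parts of

$$\mathbb P\Big[1_{\mathcal B}\Big\{e^{\mathrm it'\tilde r}-\tilde\varphi_G(Z't)\prod_j\tilde\varphi_F(t_j)\Big\}\Big], \tag{3.2}$$

for a window, a box $\mathcal B$ and a rational $t$ with $|t|_\infty<R$ and $|Z't|_\infty<R$ on $\mathcal B$.

To write their influence functions, put $g^\natural=g-E\{(\nabla_rg)'X\}\psi_\beta$ for a function $g(W,r)$. Let $E^*$ integrate over an independent design $W^*$, and let $A_\tau=1_{\mathcal E}\{\mathrm ir_l-N(\tau)/M(\tau)\}e^{\mathrm i\tau v'r}$. Define

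$$\begin{aligned}
\psi_F(\tau)&=\int_0^\tau A_u^\natural/M(u)\,du,\\
\psi_G(\omega)&=M(0)^{-1}\Big([1_{\mathcal E}\{g_\omega-\varphi_G(\omega)\}]^\natural-\varphi_G(\omega)E^*\Big[1_{\mathcal E}^*\sum_j\psi_F\{(Q^*\omega)_j\}\Big]\Big).
\end{aligned} \tag{3.3}$$

For a control of the first kind, $\psi_\alpha=(1_{\mathcal B}r_j)^\natural$. For the second kind, $\psi_\alpha$ is the real or imaginary part of

$$[1_{\mathcal B}\{e^{\mathrm it'r}-\varphi_W(t)\}]^\natural-\prod_j\varphi_F(t_j)\,E^*\Big[1_{\mathcal B}^*\Big\{\psi_G(Z^{*\prime}t)+\varphi_G(Z^{*\prime}t)\sum_j\psi_F(t_j)\Big\}\Big]. \tag{3.4}$$

All these functions have mean zero given $W$. Their estimates $\tilde\psi_0,\tilde\psi_\alpha$ use residuals, estimated parameters and functions, and sample averages.

Enumerate the controls once and for all, and let $k=\lceil\log m\rceil$. Among the first $k$, use those for which $R$, $c_{\mathcal E}$ and all box endpoints are at most $k$ in absolute value. Put $\tilde w_\alpha=(\tilde\mu_\alpha-1/k)_+$ and $\tilde\chi=(\tilde w_\alpha\tilde\psi_\alpha)_\alpha$, where a term with weight zero is zero. The final estimator is

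$$\hat\theta=\tilde\theta-\tilde\Gamma(\tilde w_\alpha U_\alpha)_\alpha,\qquad \tilde\Gamma=\mathbb P(\tilde\psi_0\tilde\chi')\{\mathbb P(\tilde\chi\tilde\chi')+I/k\}^{-1}. \tag{3.5}$$

Its estimated covariance is $\hat V/m$, where $\hat V=\mathbb P(\tilde\psi_0-\tilde\Gamma\tilde\chi)(\tilde\psi_0-\tilde\Gamma\tilde\chi)'$. Unselected parameters are set to zero.

### 3.3 A Scan for Weak Effects

Suppose now that the remaining candidate columns are independent copies of a vector $\xi$ of known law, as in condition (vi) of the Appendix. Calibration through a known covariate law is also the basis of Candès et al. (2018).

Let $E_\xi$ integrate over $\xi$ alone. Let $\mathcal G$ be the class of functions $g(W,r,\xi)$ that satisfy $E_\xi g=0$ and are bounded and continuous together with their first three derivatives in $r$. Take a countable $C^2$-dense set of smooth compactly supported functions, center each over $\xi$, and scale each to be bounded by one. This gives a sequence in $\mathcal G$.

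Add a column $\xi_j$ of $X$ to $\hat S$ if, for one of the first $\lfloor\lambda\rfloor$ functions $g$ of the sequence,

$$|\mathbb Pg(W,\tilde r,\xi_j)|>(1+\lambda^{-1})\,\hat\sigma_g\Big(\frac{2\log p}m\Big)^{1/2},\qquad \hat\sigma_g^2=\mathbb PE_\xi g^2(W,\tilde r,\xi)+\lambda^{-1}. \tag{3.6}$$

Treat the columns of $Z$ in the same way, with $q$ in place of $p$. Only Theorem 4 uses this scan.

## 4 Asymptotic Properties

Conditions (i)–(iv) of Appendix A.1 require bounded cluster sizes and sparsity, $\log(pq)=o(m)$, four moments for $b$ and $\varepsilon$, and moment, rank and restricted eigenvalue conditions on the design. They require no density or symmetry.

**Theorem 1.** *Assume (i), (iii) and (iv), allowing the parameters to vary with $m$. With probability tending to one, $|\bar\beta-\beta|_1+|\bar\vartheta-\vartheta|_1\le C\lambda^2\delta$. Thus $\Pr(\hat S=S,\hat T=T)\to1$ if all nonzero $|\beta_j|$ and $\Psi_{jj}$ exceed $2\lambda^3\delta$, and in particular if they are fixed.*

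Let $\psi_*$ be the residual from projecting each entry of $\psi_0$ onto the closed span in $L^2$ of $\{\psi_\alpha:\mu_\alpha>0\}$. Put $V=E\psi_*\psi_*'$.

**Theorem 2.** *Assume (i)–(iv).*

*(a) $\sqrt m(\hat\theta-\theta)\to_d\mathcal N(0,V)$ and $\hat V\to_pV$.*

*(b) $V\le E\psi\psi'$ for every square-integrable function of the form*

$$\psi=B_1(W)r+B_2(W)\{\operatorname{vec}(rr')-L\vartheta\},\qquad (EB_1X,\ EB_2L)=I. \tag{4.1}$$

*(c) If $G$ and $F$ are normal and $\Psi_{TT}$ is positive definite, then $V$ is the inverse Fisher information for $\theta$ in the normal model with $S$ and $T$ known.*

**Remark 1.** The influence function of the normal-theory oracle has the form (4.1). So do those of optimally weighted estimating equations in the first two moments. Theorem 1 and part (c) give the oracle property of Bondell et al. (2010), with $\sigma^2$ counted as unknown and with exponentially many candidates. The Cholesky parameters follow by the delta method.

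We next compare with all estimators. Let $\mathcal U_\eta$ be the set of triples $P'=(\beta_S',G',F')$ such that $|\beta_S'-\beta_S|\le\eta$ and $G',F'$ are centered laws within distance $\eta$ of $G,F$ in the Wasserstein metric of order four. Fix a vector $a$ and a loss $\ell$ that is bounded, continuous, even, and nondecreasing on $[0,\infty)$. Write

$$\mathcal R_m(\hat t,\eta)=\sup_{P'\in\mathcal U_\eta}E_{P'}\,\ell[\sqrt m\{\hat t-a'\theta(P')\}],\qquad \mathcal R_*=E\ell\{\mathcal N(0,a'Va)\}.$$

**Theorem 3.** *Assume (i)–(iv).*

*(a) $\lim_{\eta\downarrow0}\limsup_m\mathcal R_m(a'\hat\theta,\eta)\le\mathcal R_*$.*

*(b) Assume also (v), which holds whenever $\varphi_F$ has no real zero. Then $\liminf_m\mathcal R_m(\hat t,\eta)\ge\mathcal R_*$ for every $\eta>0$ and every sequence of estimators $\hat t$, including those that know $S$ and $T$.*

**Remark 2.** Part (b) covers normal, logistic, Laplace and centered gamma errors, and $t$ errors with more than four degrees of freedom. In these cases $G$ can be any centered law with four moments.

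The next result is adaptation in the sense of Bickel (1982).

**Corollary 1.** *Assume (i)–(iv). Suppose that $\varphi_F$ has no real zero, that $F$ has finite Fisher information for location, and that $E(X_S\mid n,Z_T)=0$. Then the fixed-effects block of $V$ is $I_\beta^{-1}$, where $I_\beta$ is the information for $\beta_S$ when $S$, $T$, $G$ and $F$ are all known.*

Finally we add weak effects as in condition (vi), with $S,T,W$ and $r=Z_Tb_T+\varepsilon$ still referring to the effects of fixed size. A weak fixed effect has coefficient $a_j(2\log p/m)^{1/2}$. A weak random effect has variance $a_j(2\log q/m)^{1/2}$.

Write $\partial_\xi=\xi'\nabla_r$. For $o=1,2$, let $I_o\in[0,\infty]$ be the least constant such that

$$\{E\,\partial_\xi^og/o!\}^2\le I_o\,Eg^2\quad\text{for all }g\in\mathcal G, \tag{4.2}$$

with $I_o=\infty$ if no finite constant works. This follows the variational definition of information in Huber (1981).

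**Theorem 4.** *Assume (vi), and choose $\lambda$ so that also $\lambda^2\le\log\min(p,q)$.*

*(a) Suppose that $a_j^2I_1>1$ for every weak fixed effect and $a_j^2I_2>1$ for every weak random effect. Then (3.1) followed by (3.6) selects exactly the nonzero effects with probability tending to one.*

*(b) Let $a_0>0$ satisfy $a_0^2I_o<1$. Place one weak effect with constant $a_0$ at a uniformly random position, as a fixed effect if $o=1$ and a symmetric two-point random effect if $o=2$. Every Wasserstein neighborhood of $F$ contains an error law $F'$ under which every procedure finds that position with probability tending to zero, even if it knows $S,T,\beta_S,G$ and $F'$. One can take $F'=F$ if $F$ has a smooth density with $|f^{(j)}|\le C_jf$ for all $j$.*

**Remark 3.** The factor $2\log p$ is familiar from Gaussian sequence models (Butucea et al., 2018). For normal data, integration by parts gives $I_1=E\xi'\Sigma^{-1}\xi$. Truncations of $g=\xi'\Sigma^{-1}r$ show that $I_1$ is at least this large for any distributions with the same covariances.

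## 5 Examples

**Example 1.** Let $n=2$, $Z=(1,1)'$ and $X=xZ$, where $x$ and $b$ are independent random signs and $F=\mathcal N(0,\sigma^2)$. The normal-theory oracle estimates $\beta$ with asymptotic variance $1+w$, where $w=\sigma^2/2$. By Corollary 1, our asymptotic variance is the reciprocal of the location information of $b+\bar\varepsilon$, where $\bar\varepsilon$ is the mean error. This information is

$$w^{-1}-w^{-2}E\operatorname{var}(b\mid b+\bar\varepsilon).$$

The expectation is exponentially small in $1/w$. The ratio of the two variances is therefore asymptotic to $2/\sigma^2$ as $\sigma\to0$.

**Example 2.** Let $n\ge2$ be fixed. Suppose the rows of $Z$ are independent and identically distributed, and that their second-moment matrix and $C_1$ have eigenvalues at least $c>0$. Under (i), condition (iii) then holds however large $p$ and $q$ are. Indeed, for $u=(\operatorname{vech}B,x)$,

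$$u'C_2u=E\|ZBZ'+xI\|_F^2\ge E(z_1'Bz_2)^2\ge c^2\|B\|_F^2.$$

On the cone in (iii), $|\operatorname{vech}B|_1\le C\|B\|_F$. A diagonal entry gives $|x|\le(u'C_2u)^{1/2}+C|\operatorname{vech}B|_1$. A random intercept with independent centered uniform covariates is one such design, and it also has the form required in (vi).

## 6 Discussion

Under our conditions, leaving $G$ and $F$ unspecified costs nothing to first order when the data are normal. When they are not, their shape can improve both estimation and selection.

The bound in Theorem 3 uses neighborhoods that shrink after $m\to\infty$. We do not claim that it equals the tangent-space bound at every single distribution. Without (v), the estimator retains Theorems 2 and 3(a), but we have not proved it optimal. The sharp selection constant is proved only for the independent candidates of (vi). The results are asymptotic, and we have not studied how to order the controls in small samples.

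## APPENDIX A

### A.1 Regularity Conditions

The constant $K$ does not depend on $m$. Unless stated otherwise, neither does $P=(\beta_S,G,F)$.

(i) The $W_i$ are independent and identically distributed. We have $n_i,|S|,|T|\le K$ and $\log(pq)=o(m)$. Every entry of $X_i$ and $Z_i$ has eighth moment at most $K$. The law of $(n,X_S,Z_T)$ does not depend on $m$.

(ii) $\Pr(\operatorname{rank}Z_T=d<n)>0$.

(iii) For the full matrices in (2.1), $u'C_1u\ge|u|_1^2/K$ whenever $|u_{S^c}|_1\le|u_S|_1$. Also $u'C_2u\ge|u|_1^2/K$ whenever the $\Psi$-coordinates of $u$ outside $T\times T$ have $\ell_1$ norm at most that of those inside.

(iv) The $b_i$ are identically distributed, as are the $\varepsilon_{ij}$. They are centered, mutually independent, and independent of the designs. Further, $|\beta|_1$, $E|b_i|^4$ and $E\varepsilon_{ij}^4$ are bounded, and $\sigma^2>0$.

For fixed $p,q$, condition (iii) holds if the first two moments identify the full model. The next condition is used only in Theorem 3(b), and the last only in Theorem 4.

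(v) One of the following holds:

- (v.a) $\varphi_F$ has no real zero.
- (v.b) $Ee^{c|b|}+Ee^{c|\varepsilon_{ij}|}<\infty$ for some $c>0$, and with positive probability $Z_T$ has rank $d$ and all leverages below one.

(vi) $p,q\to\infty$. Given $n$, the columns of $X$ outside $S$ and of $Z$ outside $T$ are independent of $(X_S,Z_T)$. They are independent copies of a bounded centered vector $\xi$ with a fixed known law. A fixed number of them carry weak effects with fixed constants $a_j$. The standardized weak random effects have fixed centered laws with four moments, and are independent of each other and of all else. Conditions (i), (iii) and (iv) hold with the weak effects included in the supports.

### A.2 Proof of Theorem 1

*Proof.* The arrays in (2.1) have $O\{(pq)^4\}$ entries. By (i) and (iv), each is the mean of a variable with bounded variance. Chebyshev's inequality puts a group mean within $C\delta$ of its target with probability at least $3/4$. By Hoeffding's inequality, the median misses by more than $C\delta$ with probability at most $e^{-J/8}\le(mpq)^{-5}$. We may thus assume that all entries are accurate to $C\delta$.

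We use the cone argument of Bickel, Ritov and Tsybakov (2009). For large $m$ the true $\beta$ is feasible, so $u=\bar\beta-\beta$ lies in the first cone of (iii). Therefore

$$|u|_1^2/K\le u'C_1u\le|u|_1(2\lambda\delta+C\delta|u|_1),$$

which gives $|u|_1\le C\lambda\delta$. Then $|\bar\beta\otimes\bar\beta-\beta\otimes\beta|_1\le C\lambda\delta$. The entries of $C_3$ are bounded, so the true $\vartheta$ is feasible in the second program. The same argument on the second cone gives $|\bar\vartheta-\vartheta|_1\le C\lambda^2\delta$. Both errors are $o(\lambda^3\delta)$. □

### A.3 Two Lemmas

By Theorem 1 we may now work with the true active columns. Put $w_\alpha=(\mu_\alpha-1/k)_+$, $\chi=(w_\alpha\psi_\alpha)_\alpha$ and $\Gamma=E(\psi_0\chi')(E\chi\chi'+I/k)^{-1}$.

**Lemma 1.** *Let the data follow $P_m\in\mathcal U_{\eta_m}$ with $\eta_m\to0$, and compute $\psi^{(m)}=\psi_0-\Gamma\chi$ under $P_m$. Then*

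$$\hat\theta-\theta(P_m)=\mathbb P\psi^{(m)}+o_p(m^{-1/2}),\qquad \hat V-E\psi^{(m)}\psi^{(m)\prime}\to_p0.$$

*The array $\psi^{(m)}/\sqrt m$ satisfies Lindeberg's condition, and $\limsup_mE(a'\psi^{(m)})^2\le a'Va$, where $V$ is computed at $P$.*

*Proof.* Write $\tilde O_p$ for $O_p$ up to a power of $k$. Such bounds are uniform over the controls in use and the frequencies in their windows. There are at most $k$ controls, so moment bounds for one control at a time suffice.

*Step 1: preliminary bounds.* Expanding the least squares formulas under (i) and (iv) gives

$$\tilde\theta-\theta=\mathbb P\psi_0+O_p(m^{-1}),\qquad \mathbb P|\tilde\psi_0-\psi_0|^2=O_p(m^{-1}).$$

Here the term of $\tilde\vartheta$ that is linear in $\tilde\beta-\beta$ multiplies an average with mean zero and bounded variance.

Consider a class of functions indexed by a cube of fixed dimension and side $k^C$. Suppose the functions and their gradients in the index are bounded by $k^C(1+|r|^2)$. Then $E\sup|\mathbb Pg-Eg|\le k^{C'}m^{-1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

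It follows that $\tilde M-M$, $\tilde N-N$ and $\tilde w_\alpha-w_\alpha$ are $\tilde O_p(m^{-1/2})$. With probability tending to one, both weights vanish whenever $\mu_\alpha<1/(2k)$. On the other windows, $|M|$ and $|\varphi_F|$ are at least $1/(2k)$. The maximal inequality then applies also to $A_\tau$, to $1_{\mathcal E}g_\omega$, and to their $r$-gradients multiplied by $X$. Their second derivatives in $r$ are bounded by $k^C(1+|r|)$. The functions (3.3) and (3.4) are bounded by $k^CD$, where $D=1+|r|+|\psi_\beta|$ has bounded fourth moment.

*Step 2: expansion of the controls.* We have $\tilde N/\tilde M-N/M=\mathbb PA_\tau(W,\tilde r)/\tilde M(\tau)$. A Taylor expansion in $\tilde\beta$, followed by integration, yields

$$\log\{\tilde\varphi_F(\tau)/\varphi_F(\tau)\}=\mathbb P\psi_F(\tau)+\tilde O_p(m^{-1})=\tilde O_p(m^{-1/2}).$$

Inserting this into $\tilde\varphi_G$ gives

$$M(0)(\tilde\varphi_G-\varphi_G)(\omega)=\mathbb P[1_{\mathcal E}\{g_\omega-\varphi_G(\omega)\}]^\natural-\mathbb P\Big[1_{\mathcal E}g_\omega\sum_j(\mathbb P\psi_F)\{(Q\omega)_j\}\Big]+\tilde O_p(m^{-1}),$$

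which is again $\tilde O_p(m^{-1/2})$. Insert both expansions into (3.2). Up to $\tilde O_p(m^{-1})$, the result is a sum of V-statistics of order at most three.

Each kernel has mean zero in its innermost subject for all values of the others, and is bounded by $k^CD$ evaluated at that subject. By Hoeffding's decomposition, replacing the outer averages by expectations costs $O(k^C/m)$ in $L^2$. Since $E(g_\omega\mid W)=\varphi_G(\omega)$, this produces (3.4). Thus

$$U_\alpha=\mathbb P\psi_\alpha+\tilde O_p(m^{-1}). \tag{A.1}$$

For controls of the first kind, (A.1) is immediate.

*Step 3: the regression coefficients.* We claim that $\mathbb P|\tilde\chi-\chi|^2=\tilde O_p(m^{-1})$. By Steps 1 and 2, replacing residuals, estimated functions and gradient averages by their true values costs $\tilde O_p(m^{-1/2})$ in empirical $L^2$ norm. What remains are the single and double averages over designs that stand for $E^*$. Given the subject at which they are evaluated, these have mean squared error at most $k^CD^2/m$. This proves the claim.

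By Hölder's inequality, $\psi_0\chi'$ has $L^{4/3}$ norm at most $k^C$. The inequality of von Bahr and Esseen (1965) gives $(\mathbb P-E)\psi_0\chi'=\tilde O_p(m^{-1/4})$. Also $(\mathbb P-E)\chi\chi'=\tilde O_p(m^{-1/2})$, and the ridge inverses have norm at most $k$. Hence $\tilde\Gamma-\Gamma=\tilde O_p(m^{-1/4})$. With (A.1), this proves the expansion of $\hat\theta$.

Wasserstein convergence makes $|\psi_0|^2$ uniformly integrable. The law of large numbers and the preceding bounds then give the claim about $\hat V$. Lindeberg's condition follows because $E|\Gamma\chi|^4\le k^C=o(m)$.

*Step 4: the variance.* The vector $\Gamma'a$ minimizes $E(a'\psi_0-x'\chi)^2+|x|^2/k$. Fix finitely many controls with $\mu_\alpha>0$ under $P$, and fix coefficients $c_\alpha$. These controls are eventually in use, and their weights have positive limits.

Couple $(b,\varepsilon)$ under $P_m$ and $P$ so that they converge in $L^4$. By their explicit formulas, $\psi_0$ and these $\psi_\alpha$ converge in $L^2$. The choice $x_\alpha=c_\alpha/w_\alpha$ gives

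$$\limsup_mE(a'\psi^{(m)})^2\le E_P\Big(a'\psi_0-\sum_\alpha c_\alpha\psi_\alpha\Big)^2.$$

The infimum of the right side is $a'Va$. □

In parametric models, enough frequencies of the empirical characteristic function give efficiency (Feuerverger and McDunnough, 1981). The second lemma begins the corresponding argument here.

Let $\mathcal A$ be the class of functions on an open set that agree locally with Fourier transforms of finite measures. Such a function times a smooth cutoff is the transform of an integrable function. The class is closed under products and linear substitutions. By Wiener's lemma it contains the reciprocal of each member without zeros. In one dimension it contains all $C^1$ functions.

Let $\mathcal A^2$ consist of the $C^2$ functions whose derivatives of order at most two lie in $\mathcal A$. It has the same closure properties. A member times a smooth cutoff is the transform of a function $\nu$ with $\int(1+|x|^2)|\nu|<\infty$. We call $f$ Hermitian if $f(-t)=\overline{f(t)}$.

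Fix $a$, and put $s=a'\psi_*$, $h=Es\psi_\beta$ and $\dot\vartheta=(\operatorname{vech}\dot\Psi,\dot\sigma^2)=Es\psi_\vartheta$. With $\dot\theta=(h,\dot\vartheta)$, the definition of a projection gives

$$a'\dot\theta=Es^2=a'Va,\qquad E(s\mid W)=0. \tag{A.2}$$

Define $u_W(t)=E(se^{\mathrm it'r}\mid W)-\mathrm it'Xh\,\varphi_W(t)$ and $\Lambda_W(t)=u_W(t)/\prod_j\varphi_F(t_j)$.

**Lemma 2.** *Almost surely,*

$$E(sr\mid W)=Xh,\qquad E(srr'\mid W)=Z\dot\Psi Z'+\dot\sigma^2I. \tag{A.3}$$

*For each admissible window there are Hermitian functions $\gamma$ and $c$ such that, for almost every $W$,*

$$\Lambda_W(t)=\gamma(Z't)+\varphi_G(Z't)\sum_jc(t_j)\quad\text{if }|t|_\infty,\ |Z't|_\infty<R. \tag{A.4}$$

*They belong to $\mathcal A^2$ on the open cubes of half-width $R/c_{\mathcal E}^2$. At zero, their values and gradients vanish, and their Hessians are $-\dot\Psi$ and $-\dot\sigma^2$.*

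*Proof.* Leverages sum to $d$, so (ii) supplies a cell of positive probability. With $R$ small it forms an admissible window.

Orthogonality of $s$ to the controls of the first kind gives $E[1_{\mathcal B}\{E(sr\mid W)-Xh\}]=0$ for all boxes. This proves the first part of (A.3).

Set $c(\tau)=Es\psi_F(\tau)$ and $\gamma(\omega)=Es\psi_G(\omega)$. By (3.3), both are Hermitian and vanish at zero, $c$ is $C^1$, and $\gamma$ is continuous. Orthogonality to (3.4) says that the two sides of (A.4) have equal integrals over every permitted box. Thus (A.4) holds almost surely for all rational $t$, and by continuity for all $t$.

Fix a design in $\mathcal E$ at which (A.4) holds and $E(s^2\mid W)<\infty$. Then $E(|s||r|^2\mid W)<\infty$, so $\Lambda_W\in\mathcal A^2$ on $|t|_\infty<R$. Taking $t=Q\omega$ gives

$$\gamma(\omega)=\Lambda_W(Q\omega)-\varphi_G(\omega)\sum_jc\{(Q\omega)_j\}, \tag{A.5}$$

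so $\gamma$ is $C^1$ near zero. Differentiate (A.4) in $t_l$ at $t=\tau v$. Since $\nabla\varphi_G(0)=0$,

$$c'(\tau)=\partial_l\Lambda_W(\tau v)-z_l'\nabla\gamma(0),\qquad |\tau|<R/c_{\mathcal E}. \tag{A.6}$$

Hence $c\in\mathcal A^2$ on this interval. By (A.5), $\gamma\in\mathcal A^2$ on the stated cube.

The first part of (A.3) gives $\Lambda_W(t)=-\tfrac12t'E(srr'\mid W)t+o(|t|^2)$. Comparing linear terms in (A.4), we find $Z\nabla\gamma(0)+c'(0)\mathbf 1=0$ almost surely. We can therefore subtract $c'(0)\tau$ from $c$ and $\varphi_G(\omega)\omega'\nabla\gamma(0)$ from $\gamma$ without changing (A.4).

The quadratic terms now give $E(srr'\mid W)=-Z\nabla^2\gamma(0)Z'-c''(0)I$. Substitution into $\dot\vartheta=C_2^{-1}E\{L'\operatorname{vec}E(srr'\mid W)\}$ identifies the Hessians and completes (A.3). □

### A.4 Proof of Theorem 2

We use the following form of Hájek's theorem (van der Vaart, 1998, Theorem 8.11). Suppose a one-parameter model is differentiable in quadratic mean at zero with information $I>0$, and the target has derivative $\dot t$ there. Then the lower limit of the maximum risk of any estimator, over any neighborhood of zero, is at least $E\ell\{\mathcal N(0,\dot t^2/I)\}$. The theorem allows randomized estimators. In our submodels the inactive covariates provide only randomization.

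*Proof.* (a) Take $P_m=P$ in Lemma 1. The entries of $\psi^{(m)}-\psi_*$ lie in the span onto which we projected. Thus $E\{a'(\psi^{(m)}-\psi_*)\}^2=E(a'\psi^{(m)})^2-a'Va\to0$, and (a) follows.

(b) By (A.2), (A.3) and (4.1), $E(s\,a'\psi)=a'\dot\theta=Es^2$. The Cauchy–Schwarz inequality gives $Es^2\le E(a'\psi)^2$.

(c) The normal scores are $X'\Sigma^{-1}r$ and $\tfrac12L'(\Sigma^{-1}\otimes\Sigma^{-1})\{\operatorname{vec}(rr')-L\vartheta\}$. Multiplied by the inverse information, they have the form (4.1). So $V$ is at most the inverse information. The reverse inequality follows from Hájek's theorem in the normal submodel and Theorem 3(a), whose proof below uses only Lemma 1. □

### A.5 Proof of Theorem 3

*Proof of (a).* Take $P_m\in\mathcal U_{\eta_m}$ with $\eta_m\to0$. By Lemma 1, every subsequence has a further subsequence along which $\sqrt m\,a'\{\hat\theta-\theta(P_m)\}$ tends to a centered normal law with variance at most $a'Va$. Its limiting risk is at most $\mathcal R_*$. If (a) failed, a diagonal choice of nearly least favorable $P_m$ would contradict this. □

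*Proof of (b).* The claim is trivial if $a'Va=0$, so assume $Es^2>0$.

*Step 1: an arbitrarily wide band.* We show that for every $B>0$ and almost every $W$,

$$u_W(t)=\gamma(Z't)\prod_j\varphi_F(t_j)+\varphi_G(Z't)\sum_j\zeta(t_j)\prod_{j'\ne j}\varphi_F(t_{j'}) \tag{A.7}$$

whenever $|t|_\infty,|Z't|_\infty\le B$. Here $\gamma$ and $\zeta=\varphi_Fc$ are Hermitian, belong to $\mathcal A^2$ near the closed cubes of half-width $B$, and have the values, gradients and Hessians at zero stated in Lemma 2.

Under (v.a), shrink the cell around a support point $W_0$ of the design at which the rank condition in (ii) holds. Then $c_{\mathcal E}$ stays bounded, and $M(\tau)/M(0)\to\prod_j\varphi_F\{\tau v_j(W_0)\}$ uniformly on compact sets. The limit has no zeros. Hence there are admissible windows with $R/c_{\mathcal E}^2>B$, and Lemma 2 applies.

Under (v.b), $u_W,\varphi_G,\varphi_F$ are analytic in tubes around their real domains. Start from any admissible window. Fix a design of rank $d$, with all leverages below one, at which (A.4) holds and $E(s^2\mid W)<\infty$. Equations (A.5) and (A.6) for this design show that $c$ and $\gamma$ are analytic near zero. With $\Theta=u_W/\varphi_W$, (A.4) gives

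$$c(2\tau)=2c(\tau)+\Theta\{\tau(e_l+v)\}-\Theta(\tau e_l)-\Theta(\tau v).$$

Repeated doubling continues $c$ meromorphically to a horizontal strip. Call a real number *regular* if it is neither a pole of $c$ nor a zero of $\varphi_F$. The exceptions form a discrete set.

The meromorphic function $\Lambda_W(t)-\varphi_G(Z't)\sum_jc(t_j)$ is constant along the null space of $Z'$ near zero, and hence throughout a tube. Because all leverages are below one, that null space contains a vector with no zero entry. Every set $\{t:Z't=\omega\}$ thus contains a point with regular coordinates. This extends $\gamma$ analytically to $\mathbb R^d$, and (A.7) holds for our design at all such points.

Given a real $\tau_0$, choose $t$ near $\tau_0v$ with $t_l=\tau_0$, the other coordinates regular, and $\varphi_G(Z't)\ne0$. Solving (A.7) for $\zeta(t_l)$ shows that $\zeta$ is analytic at $\tau_0$. For almost every $W$, both sides of (A.7) are now analytic on $\mathbb R^n$ and agree near zero. They therefore agree everywhere.

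*Step 2: nearby distributions.* Multiply $\gamma$ and $\zeta$ by even smooth cutoffs equal to one on the cubes. The products are transforms of real functions $\nu_G,\nu_F$ with $\int(1+|x|^2)|\nu|<\infty$. Their integrals and first moments vanish. Their second moments are $\dot\Psi$ and $\dot\sigma^2$.

Let $\kappa$ be the convolution of the densities proportional to $(1+x^2)^{-3}$ and $\{\sin(x/6)/x\}^6$. It is symmetric, has four moments, and satisfies $|\kappa^{(j)}|\le C_j\kappa$. The characteristic function of $\kappa_B(x)=B\kappa(Bx)$ vanishes outside $[-B,B]$.

For $\nu=\nu_G$ or $\nu_F$, take a Poisson process $\{x_j\}$ with the finite intensity

$$\varpi(x)=\eta_0\{|\nu(x)|+|\nu(-x)|\}/(1+|x|^2).$$

Let $H$ be the density of $\sum_jx_j$ plus an independent vector with independent $\kappa_B$ coordinates. This noise is symmetric, and its $L^4$ norm is at most $C/B+o(1)$ as $\eta_0\to0$. Put $\bar g=G*H_G$ and $\bar f=F*H_F$. Choosing $B$ large and then $\eta_0$ small places $(\beta,\bar g,\bar f)$ in $\mathcal U_{\eta/2}$.

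The variable $Y=\sum_j\nu(x_j)/\varpi(x_j)$ has mean zero and variance

$$\int\nu^2/\varpi\le\eta_0^{-1}\int(1+|x|^2)|\nu|<\infty.$$

Mecke's formula states that $E\{Yf(\sum_jx_j)\}=\int\nu(x)Ef(x+\sum_jx_j)\,dx$ for bounded $f$. It shows that $(\nu*H)/H$ is the conditional mean of $Y$ given the total noise. Thus $\int(\nu*H)^2/H<\infty$.

Since $\log H$ is Lipschitz, $\bar g\ge c_0H_G$ and $\bar f\ge c_0H_F$ for some $c_0>0$, and $\bar f'/\bar f$ is bounded. Consequently

$$s_G=(\nu_G*H_G)/\bar g\in L^2(\bar g),\qquad s_F=(\nu_F*H_F)/\bar f\in L^2(\bar f).$$

Both are orthogonal to constant and linear functions. Moreover $\int xx's_G\bar g=\dot\Psi$ and $\int x^2s_F\bar f=\dot\sigma^2$.

*Step 3: the information.* Let $\bar b$ and $\bar\varepsilon$ be $b$ and $\varepsilon$ with the independent noises added, and put $\bar r=Z\bar b+\bar\varepsilon$. Define

$$s_*=E\Big[s_G(\bar b)+\sum_j\{s_F(\bar\varepsilon_j)-(Xh)_j(\bar f'/\bar f)(\bar\varepsilon_j)\}\ \Big|\ W,\bar r\Big].$$

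The conditional characteristic function of $\bar r-r$ vanishes outside the region where (A.7) holds. Independence and (A.7) therefore give, for every $t$,

$$E(s_*e^{\mathrm it'\bar r}\mid W)=\{u_W(t)+\mathrm it'Xh\,\varphi_W(t)\}\,E(e^{\mathrm it'(\bar r-r)}\mid W)=E(se^{\mathrm it'\bar r}\mid W).$$

Thus $s_*=E(s\mid W,\bar r)$, and $Es_*^2\le Es^2$. Also, (A.3) holds with $(s_*,\bar r)$ in place of $(s,r)$. Since $\dot\theta\ne0$, condition (iii) implies $s_*\ne0$.

*Step 4: submodels.* Approximate $s_G$ and $s_F$ in $L^2$ by smooth compactly supported functions $s_1,s_2$ that remain orthogonal to constant and linear functions. This is possible because there are only finitely many constraints. For small $|u|$, the triple

$$\big(\beta+uh,\ (1+us_1)\bar g,\ (1+us_2)\bar f\big)$$

lies in $\mathcal U_\eta$. Its score is continuous in $u$ and bounded by $C(1+|X|)$. The submodel is therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6).

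As the approximations improve, its score at zero tends to $s_*$ in $L^2$. Because $\bar g$ and $\bar f$ have four moments, the derivative of $a'\theta$ tends to $a'\dot\theta=Es^2$. The variance in Hájek's bound thus tends to $(Es^2)^2/Es_*^2\ge a'Va$. □

### A.6 Proof of Corollary 1

*Proof.* Let $a=(a_1,0)$, with zeros for the variance components. The score for $\beta$ is $s_\beta=-X'\nabla\pi(r)/\pi(r)$, where $\pi$ is the density of $r$ given $(n,Z)$. We have $u_W(t)=E\{(s-h's_\beta)e^{\mathrm it'r}\mid W\}$. By (A.7), applied for every integer $B$, this depends on $W$ only through $(n,Z)$. So $s-h's_\beta$ is a function of $(n,Z,r)$.

Since $E(X\mid n,Z,r)=0$, that function is orthogonal to $s_\beta$. Hence $Ess_\beta=I_\beta h$ and $Es^2=a_1'h=E(s\,a_1'I_\beta^{-1}s_\beta)$. The Cauchy–Schwarz inequality gives $Es^2\le a_1'I_\beta^{-1}a_1$. The model with known $G,F$ is differentiable in quadratic mean because $F$ has finite information. Theorem 3(a) and Hájek's theorem give the reverse inequality. □

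### A.7 Proof of Theorem 4

*Proof of (a).* The weak coefficients and variances are $O(\delta)$. By the bound in Theorem 1, the first step selects exactly $S$ and $T$ with probability tending to one. We may therefore compute $\tilde r$ from these sets. The weak effects have mean zero given $W$, so $\tilde\beta-\beta_S=O_p(m^{-1/2})$.

Consider a null column of $X$, and condition on all $(W_i,y_i)$. The terms of $\mathbb Pg$ are independent, centered and bounded by one. Their average variance is at most $\hat\sigma_g^2$. The threshold $x$ in (3.6) satisfies $x/\hat\sigma_g^2\le C\lambda^{1/2}\delta=o(1/\lambda)$. For large $m$, Bernstein's inequality bounds the probability of crossing it by

$$2\exp\Big\{-\frac{mx^2}{2(\hat\sigma_g^2+x/3)}\Big\}\le2p^{-1-1/\lambda}.$$

Summing over columns and test functions gives $2\lambda p^{-1/\lambda}\le2\lambda e^{-\lambda}\to0$. The same holds for $Z$.

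Now consider a weak effect with coefficient or variance $u$, and let $o=1$ or $2$ accordingly. Since $a_j^2I_o>1$, some $g\in\mathcal G$ satisfies

$$a_j^2(E\partial_\xi^og/o!)^2>Eg^2. \tag{A.8}$$

Truncation and mollification show that $g$ can be taken from our sequence. It is then eventually in use.

Expand $g$ in the contribution of this effect to the residual. The term of order zero has mean zero because $E_\xi g=0$. For a random effect, so does the term of order one, because the effect is centered and independent of all else. The other weak effects tend to zero in probability. Hence

$$\mathbb Pg(W,\tilde r,\xi_j)=u\{E\partial_\xi^og/o!+o(1)\}+O_p(m^{-1/2}),\qquad \hat\sigma_g^2\to_pEg^2.$$

As $p,q\to\infty$, we have $m^{-1/2}=o(|u|)$. By (A.8), the column is selected with probability tending to one. There are finitely many weak effects, so (a) follows. □

*Proof of (b).* Take $F'=F*\kappa_B$ with $B$ large, or $F'=F$ under the stated smoothness condition. The conditional density $\pi$ of $r$ under $F'$ has each derivative bounded by a constant times $\pi$, uniformly in $W$. Let $E'$ denote expectation under $F'$. Put

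$$s_o=\frac{(-\partial_\xi)^o\pi}{o!\,\pi},\qquad \bar s=s_o-E_\xi s_o\in\mathcal G.$$

Let $g$ be $\bar s$ averaged over the noise added to $r$, with $g=\bar s$ if $F'=F$. Integration by parts, (4.2) and Jensen's inequality give

$$E'\bar s^2=E'\partial_\xi^o\bar s/o!=E\partial_\xi^og/o!\le(I_oEg^2)^{1/2}\le(I_oE'\bar s^2)^{1/2}.$$

Thus $E'\bar s^2\le I_o$.

We finish with a standard change of measure; see Scarlett and Cevher (2017). Let $p_0$ be the number of possible positions, so that $u\sim a_0(2\log p_0/m)^{1/2}$. Given $W$ and the weak column $\xi$, the density of $y-X_S\beta_S$ is

$$\pi_u=\pi\{1+us_o+O(u^{3/2})\},$$

uniformly. Let $P_0$ be the law under which this residual has density $E_\xi\pi_u$ and, given $W$, is independent of the candidate columns. Let $P_j$ be the law with the effect at position $j$.

The likelihood ratio $\mathcal L_j=dP_j/dP_0$ is a product of $m$ independent factors of the form $1+u\bar s+O(u^{3/2})$, each with mean one under $P_0$. Under $P_j$, the logarithm of a factor therefore has mean $u^2E'\bar s^2/2+o(u^2)$ and variance $O(u^2)$. Hence

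$$\log\mathcal L_j=\{a_0^2E'\bar s^2+o_p(1)\}\log p_0.$$

Choose $\eta>0$ with $a_0^2I_o<1-\eta$. For any selector $\hat j$,

$$\frac1{p_0}\sum_jP_j(\hat j=j)\le P_1(\mathcal L_1>p_0^{1-\eta})+p_0^{-\eta}\sum_jP_0(\hat j=j)\to0.\qquad\square$$
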